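# Learning from a Thompson Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The internal gap estimates of a LITE sampler can be recovered from its action probabilities, with an error that involves only the two arms being compared. The same procedure is biased for Thompson sampling, whose exact inverse couples all $K$ arms. We show that this exact inverse is nevertheless stable pair by pair, for every Gaussian posterior. The gap between arms $a$ and $b$ obeys a sharp inequality that is free of $K$ and involves the covariance only through the standard deviation $\sigma_{ab}$ of their difference. If both arms are played with probability at least $\gamma$, a batch of $n$ actions determines the gap up to an error of order $\sigma_{ab}\big((n\gamma)^{-1/2}+K/(n\gamma)\big)$. A lower bound matches the first term up to a constant and the second up to a factor $(n\gamma)^{\epsilon}$. The second term is absent for LITE sampling, and it measures how much harder Thompson sampling is to invert.

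## 1 Introduction

Suppose a colleague is testing a hundred page designs with Thompson sampling (TS), and you see only which design each visitor was shown. By now two designs share most of the traffic. The others are rarely displayed, so your colleague still knows little about them. You would like to read off how far apart your colleague believes the two leaders to be. Does the uncertainty about the other ninety-eight blur your reading?

Petriconi, Menet and Vernade (2026), henceforth PMV, introduced the problem of recovering such *internal gaps*. They solve it for LITE sampling (LS), an approximation of TS with a closed-form inverse. For LS the other arms play no role in the error. TS enters their analysis as a misspecified LS learner, and the resulting bias does not vanish with more data. TS has an exact inverse of its own, but it is implicit and depends on every arm. We ask whether it admits a guarantee of the same pairwise form.

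Our first contribution is a positive answer. In Section 4.2 we bound the change in a gap by an explicit two-arm expression, which cannot be improved (Theorem 4.2). A second inequality, in Hellinger distance, gives the correct dependence on small probabilities under sampling noise (Theorem 4.4). Both hold for every number of arms and every covariance matrix. Neither needs a lower bound on the probabilities of the remaining arms.

Our second contribution is the statistical rate of inversion under batched play. We prove a finite-sample bound (Theorem 4.6), a trajectory-level guarantee with no misspecification term (Corollary 4.7), and a nearly matching lower bound (Theorem 4.8).

## 2 Preliminaries

There are $K\ge2$ arms with mean rewards $\theta\in\mathbb R^K$ and independent $\mathcal N(0,\alpha^2)$ reward noise. The learner has a prior $\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$. After $N_c$ pulls of each arm $c$, its posterior is $\mathcal N(\mu,\Sigma)$, where
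$$\Sigma^{-1}=\Sigma_0^{-1}+\alpha^{-2}\operatorname{diag}(N_1,\dots,N_K).$$
Thus the actions determine $\Sigma$, while $\mu$ depends on the rewards. For $a\ne b$ we write
$$\Delta_{ab}=\mu_a-\mu_b,\qquad \sigma_a^2=\Sigma_{aa},\qquad \sigma_{ab}^2=\Sigma_{aa}+\Sigma_{bb}-2\Sigma_{ab}.$$
Note that $\sigma_{ab}\le\sigma_a+\sigma_b$.

The standard normal CDF and density are $\Phi$ and $\phi$. For probability vectors, $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$ and $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$.

### 2.1 TS and its sampling probabilities

TS draws $Z\sim\mathcal N(\mu,\Sigma)$ and plays $\arg\max_cZ_c$. Its action distribution is the *probability of maximality* (PoM),
$$P_c(\mu)=\mathbb P(Z_c>Z_{c'}\text{ for all }c'\neq c).$$
We suppress the dependence on $\Sigma$. *Batched* TS updates its posterior every $n$ rounds. Given the past, the actions of a batch are then i.i.d. with law $P(\mu)$.

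### 2.2 LITE sampling and its inverse

For a CDF $v$, the $v$-LS learner plays arm $c$ with probability $q_c=v((\mu_c-\kappa^*)/\sigma_c)$, where $\kappa^*$ normalizes $q$ (Menet et al., 2025; PMV). Given an estimate $\hat q$, the iLITE procedure of PMV returns
$$\sigma_av^{-1}(\hat q_a)-\sigma_bv^{-1}(\hat q_b).$$
If these two probabilities are accurate to within $\eta$, the error is at most $(\sigma_a+\sigma_b)\eta$ times a local Lipschitz constant of $v^{-1}$.

## 3 Problem Formulation

The learner runs batched TS for $T=nB$ rounds. The observer knows $\Sigma_0$, $\alpha$ and $n$, and sees the actions $a_1,\dots,a_T$. It sees neither the rewards nor $\mu_0$.

**Objective.** We want to estimate $\Delta_{ab}$ on the scale $\sigma_{ab}$, assuming only that $a$ and $b$ are each played with probability at least $\gamma\in(0,1/2)$.

The scale matters. Under unbatched TS with independent priors, a clearly bad arm receives order $\log t$ pulls (Fan and Glynn, 2022), so its standard deviation is of order $(\log t)^{-1/2}$. Two leaders that share the traffic have $\sigma_{ab}$ of order $t^{-1/2}$. A bound in terms of the largest variance says almost nothing about their gap.

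For whole trajectories we use the criterion of PMV. Let $\hat a^*$ be the most-pulled arm. Let $M_T^\gamma$ consist of the rounds in which $a_t\ne\hat a^*$ and both arms have probability at least $\gamma$. The error is
$$\mathcal E_T^\gamma=\frac1T\sum_{t\in M_T^\gamma}\big|\hat\Delta_{\hat a^*a_t,t}-\Delta_{\hat a^*a_t,t}\big|.$$

**Related work.** Guo et al. (2022) estimate true means from the actions of a known algorithm, and PMV change the target to the learner's beliefs. The invertibility of choice probabilities goes back to Hotz and Miller (1993). Chiong et al. (2016) express the inverse through convex duality and optimal transport, and Cotton (2026) studies its computation at scale.

In transport language, $\mu$ is the dual potential of a semi-discrete problem with a Gaussian source, and $\sigma_{ab}$ is the distance between two atoms. Stability of such potentials is studied by Kitagawa et al. (2019), Bansil and Kitagawa (2020), Mérigot et al. (2020), and Delalande and Mérigot (2023). Log-concave sources are treated by Letrouit and Mérigot (2024), Ruan (2026), and Wang and Wang (2026). These results control global norms of the potential. Evaluated at two atoms, they do not gain the factor $\sigma_{ab}$ that we need.

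Closest in spirit to Theorem 4.4 is the inequality of Kolesnikov (2004). For two densities, it bounds the squared $L^2$ distance between their optimal maps into a Gaussian by their relative entropy. Our bounds hold at each pair of atoms separately. Central limit theorems for the potential at fixed $K$ are due to del Barrio et al. (2024) and Sadhu et al. (2023). We bound the limiting variance and the remainder uniformly over all configurations.

The proofs borrow four ideas:

- weighted isoperimetry by localization (Lovász and Vempala, 2006);
- Brunn–Minkowski inequalities for transport cells (Mérigot et al., 2020);
- exponential reweighting by the potential (Delalande, 2022; Delalande and Mérigot, 2023);
- lower bounds by moment matching, as in entropy estimation (Wu and Yang, 2016).

## 4 iTS: Inverting TS

All proofs are in Appendix A.

### 4.1 Inversion with exact probabilities

We begin with the classical description of the inverse.

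**Lemma 4.1.** *Let $p$ be a probability vector with positive entries, and let $\xi\sim\mathcal N(0,\Sigma)$. The convex function*
$$m\mapsto\mathbb E\max_c(m_c+\xi_c)-\langle p,m\rangle\tag{1}$$
*has a minimizer, unique up to adding a constant. The minimizers are the solutions of $P(m)=p$.*

Exact probabilities therefore determine all gaps. With estimated probabilities we solve the same problem on the arms that were played.

> **Algorithm 1: iTS (one batch)**
> 1. Compute $\Sigma$ from the pull counts before the batch.
> 2. Compute the action frequencies $\hat p$ within the batch.
> 3. Restrict to the arms with $\hat p_c>0$, and let $\hat\mu$ minimize (1) with $p=\hat p$.
> 4. Return $\hat\Delta_{ab}=\hat\mu_a-\hat\mu_b$, or $0$ if $a$ or $b$ was not played.

### 4.2 Approximate iTS

#### 4.2.1 Perturbed PoM

Fix $\Sigma\succ0$ and two arms $a\neq b$. Let $\mu,\mu'\in\mathbb R^K$ have gaps $\Delta_{ab},\Delta'_{ab}$ and action distributions $p=P(\mu)$, $p'=P(\mu')$.

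**Theorem 4.2 (Sharp pairwise stability).** *Let $\omega=1-\sum_{c\ne a,b}\min\{p_c,p'_c\}$. If $\Delta'_{ab}>\Delta_{ab}$, then*
$$\Delta'_{ab}-\Delta_{ab}\le\sigma_{ab}\left[\Phi^{-1}\Big(1-\frac{p'_b}{\omega}\Big)-\Phi^{-1}\Big(\frac{p_a}{\omega}\Big)\right].\tag{2}$$

To read (2), discard the mass that $p$ and $p'$ share on the other arms and renormalize. The gap moves no more than it would in the resulting two-arm problem.

**Corollary 4.3.** *If $p_a,p_b,p'_a,p'_b\ge\gamma$, then*
$$|\Delta'_{ab}-\Delta_{ab}|\le\sqrt{\frac\pi2}\;\frac{\sigma_{ab}}{\gamma}\,\mathrm{TV}(p,p').$$

This is the analogue for TS of the iLITE bound in Section 2.2. Its constant is optimal for every $\gamma$ (Section 5). Sampling noise, however, is smaller on rarely played arms, and total variation does not exploit this. The next inequality does.

**Theorem 4.4 (Hellinger stability).** *With $\rho_c=\sqrt{p_cp'_c}$,*
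$$|\Delta'_{ab}-\Delta_{ab}|\le4\,\sigma_{ab}\sqrt{\frac1{\rho_a}+\frac1{\rho_b}}\;H(p,p').$$

Applied directly to empirical frequencies, this gives an error of order $\sigma_{ab}\sqrt{K/(n\gamma)}$. The two inequalities together give more, because they imply that the inverse is nearly linear.

**Lemma 4.5 (Linearization).** *There is a vector $g\in\mathbb R^K$, depending only on $(\mu,\Sigma,a,b)$, such that*
$$\sum_cp_cg_c=0,\qquad\sum_cp_cg_c^2\le4\sigma_{ab}^2\Big(\frac1{p_a}+\frac1{p_b}\Big),\qquad\max_cg_c-\min_cg_c\le\frac{\sqrt{\pi/2}\;\sigma_{ab}}{\min\{p_a,p_b\}}.$$
*Moreover, whenever $p_a,p_b\ge\gamma$ and $p'_a,p'_b\ge\gamma/4$,*
$$\big|\Delta'_{ab}-\Delta_{ab}-\langle g,p'-p\rangle\big|\le\sqrt{8\pi}\,\frac{\sigma_{ab}}\gamma\,H(p,p')^2.\tag{3}$$

#### 4.2.2 Inversion from batches

Define
$$\eta(\ell)=4\sqrt{\frac{\ell}{n\gamma}}+11\,\frac{K+\ell}{n\gamma}.$$

**Theorem 4.6.** *Let $\delta\in(0,1)$ and $\ell=\log(3/\delta)$. Suppose $p_a,p_b\ge\gamma$ and $n\gamma\ge8(K+\ell)$. Given $n$ independent actions with law $p$, iTS satisfies*
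$$|\hat\Delta_{ab}-\Delta_{ab}|\le\sigma_{ab}\,\eta(\ell)$$
*with probability at least $1-\delta$.*

The leading term is free of $K$. Summing over batches gives a trajectory-level guarantee.

**Corollary 4.7.** *Let the prior marginal variances be at most one. Let $\ell=\log(BK^2/\delta)$, and suppose $n\gamma\ge8(K+\ell)$. For batched TS in any environment $\theta$, with probability at least $1-\delta$,*
$$\mathcal E_T^\gamma\le\eta(\ell)\left(6\alpha\sqrt{\frac{K}{\gamma T}}+\frac{Kn}T\right).$$

The guarantee of PMV covers TS only when its probabilities stay within $\gamma/2$ of those of an LS learner, and it scales with that discrepancy. It also contains the fraction of pulls spent on arms other than $\hat a^*$. Corollary 4.7 involves neither quantity.

### 4.3 The cost of many arms

iLITE reads only two frequencies. At fixed $\gamma$, its error on an LS learner is therefore $O(n^{-1/2})$ for every $K$. For TS, no estimator has this property.

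**Theorem 4.8 (Lower bound).** *For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. Let $K\ge3$, $\gamma\le1/5$ and $n\gamma\ge K$. There is a covariance $\Sigma\succ0$ such that, for every estimator $\tilde\Delta$ based on $\Sigma$ and $n$ independent TS actions, some $\mu$ with $p_a,p_b\ge\gamma$ satisfies*
$$\mathbb P\left(|\tilde\Delta-\Delta_{ab}|\ge c_\epsilon\,\sigma_{ab}\Big[\frac1{\sqrt{n\gamma}}+\frac K{(n\gamma)^{1+\epsilon}}\Big]\right)\ge\frac14.$$

Thus $n\gamma\gtrsim K^2$ suffices for the rate $\sigma_{ab}/\sqrt{n\gamma}$, and the exponent $2$ cannot be lowered.

## 5 Examples

**Two arms.** Here $p_a=\Phi(\Delta_{ab}/\sigma_{ab})$ and $\omega=1$, so (2) is an equality.

Given these exact probabilities, iLITE with $v=\Phi$ returns $\Delta_{ab}(\sigma_a+\sigma_b)/\sigma_{ab}$. For equal variances and correlation $r$, it overstates the gap by the factor $\sqrt{2/(1-r)}$. No other link $v$ removes the bias for all covariances, because the marginal variances do not determine $\sigma_{ab}$.

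**A poorly known third arm.** Fix $\omega\in(0,1)$ and add an independent arm with posterior $\mathcal N(-S\Phi^{-1}(\omega),S^2)$. As $S\to\infty$, this arm wins with probability $1-\omega$, independently of the other two. Hence
$$p_a\to\omega\,\Phi(\Delta_{ab}/\sigma_{ab}),\qquad p_b\to\omega\,\Phi(-\Delta_{ab}/\sigma_{ab}),$$
and (2) becomes an equality in the limit.

Now let both gaps tend to zero and $\omega\downarrow2\gamma$. This shows that the constant in Corollary 4.3 is optimal. It also shows that Theorem 4.4 has the right order in $\gamma$, and that its constant cannot be reduced below $\sqrt{\pi/2}$.

## 6 Conclusion

The exact inverse of TS depends on all arms, but its conditioning at a pair is controlled by that pair's probabilities and uncertainty. The other arms matter because their probabilities must also be estimated. This costs $K/(n\gamma)$ in units of $\sigma_{ab}$, and no observer can substantially reduce that cost in the worst case.

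**Limitations and future work.** The second-order terms of our upper and lower bounds differ by a factor $(n\gamma)^\epsilon$. The lower bound uses correlated arms with very unequal variances, so restricted classes of covariances may be easier. We assume that $\Sigma$ is known and that (1) is solved exactly, and we make no claim about running time. The best constant in Theorem 4.4 remains open.

## A Proofs of Section 4

Let $z$ be standard normal in $\mathbb R^K$, with density $\phi_K$. Put $x_c=\Sigma^{1/2}e_c$ and
$$Z_c(\mu,z)=\mu_c+\langle x_c,z\rangle,\qquad C_c(\mu)=\{z:Z_c(\mu,z)>Z_{c'}(\mu,z)\text{ for all }c'\ne c\}.$$
Then $P_c(\mu)=\mathbb P(C_c(\mu))$ and $\sigma_{ab}=\|x_a-x_b\|$. We abbreviate $\sigma=\sigma_{ab}$, $\Delta=\Delta_{ab}$ and $\Delta'=\Delta'_{ab}$.

Each $P_c$ is a Gaussian convolution, so it is smooth and positive. The set $\{(\mu,z):z\in C_c(\mu)\}$ is convex, so $P_c$ is also log-concave by Lemma A.1.

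Let $I=\phi\circ\Phi^{-1}$, which satisfies $I''=-1/I$. Define
$$J(x,y)=(x+y)\,I\Big(\frac x{x+y}\Big).$$
This function is concave and nonnegative on the positive quadrant. It is therefore nondecreasing in each argument. The published tools we use are stated in Section A.7.

### A.1 Proof of Theorem 4.2

Put $u=\mu'-\mu$. After adding a constant to $\mu'$, we have $u_b=0$ and $u_a=h:=\Delta'-\Delta>0$.

Let $C=C_a(\mu)$ and $C'=C_b(\mu')$. These sets are open and convex. They are disjoint, because $Z_a(\mu,\cdot)-Z_b(\mu,\cdot)$ is positive on $C$ and smaller than $-h$ on $C'$.

**Step 1: a function with small mean.** Let $\chi(y)=\min\{1,\max\{0,y/h\}\}$ and
$$f(z)=\max_{c\in\arg\max Z(\mu',z)}\chi(u_c)\;-\min_{c\in\arg\max Z(\mu,z)}\chi(u_c).$$
If $c$ is a maximizer under $\mu$ and $c'$ is one under $\mu'$, then $u_{c'}\ge u_c$. Hence $0\le f\le1$, and $f=0$ on $C\cup C'$. Maximizers at points close to $z$ are maximizers at $z$, so $f$ is upper semicontinuous. Since ties have probability zero,
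$$\mathbb Ef=\sum_c\chi(u_c)(p'_c-p_c)\le p'_a-p_a+\sum_{c\ne a,b}(p'_c-p_c)_+=\omega-p_a-p'_b=:\tau.\tag{4}$$

**Step 2: a bound along segments.** Let $z(s)$ be a line with unit direction $v$. Suppose that $z(s_0)\in C'$, $z(s_1)\in C$ and $s_0<s_1$. We claim that
$$\int_{s_0}^{s_1}f(z(s))\,ds\ge h/\sigma.\tag{5}$$

Consider the convex function
$$(s,t)\mapsto\max_cZ_c(\mu+tu,z(s))-Z_b(\mu+tu,z(s)).$$
Its affine piece for arm $c$ has gradient $(\langle x_c-x_b,v\rangle,u_c)$. Let $\psi$ be its convolution with a smooth probability density of small support, and write $\nabla\psi=(Q,U)$. Since $C$ and $C'$ are defined by strict inequalities,
$$\nabla\psi(s_0,1)=(0,0),\qquad\nabla\psi(s_1,0)=(m,h),\qquad m:=\langle x_a-x_b,v\rangle\in(0,\sigma].$$

Fix $t\in[0,1]$ and let $E_t=\{s\in(s_0,s_1):0<U(s,t)<h\}$. Convexity in $t$ gives $U(s_0,t)\le0$ and $U(s_1,t)\ge h$. Therefore
$$\int_{E_t}\psi_{st}\,ds=h\big[\chi(U(s_1,t))-\chi(U(s_0,t))\big]=h.$$

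Monotonicity of $\nabla\psi$, applied between $(s,t)$ and each of the points $(s_0,1)$ and $(s_1,0)$, gives
$$Q\cdot(s-s_0)\ge U\cdot(1-t),\qquad(m-Q)(s_1-s)\ge(h-U)\,t.$$
So $0\le Q\le m$ on $E_t$. As $Q$ is nondecreasing in $s$, it follows that $\int_{E_t}\psi_{ss}\,ds\le m$.

Convexity also gives $\psi_{st}^2\le\psi_{ss}\psi_{tt}$. By Cauchy–Schwarz, $\int_{E_t}\psi_{tt}\,ds\ge h^2/m$. Integrating over $t$,
$$\int_{s_0}^{s_1}\big[\chi(U(s,1))-\chi(U(s,0))\big]ds=\frac1h\int_0^1\!\!\int_{E_t}\psi_{tt}\,ds\,dt\ge\frac hm\ge\frac h\sigma.$$

Fix $s$. Once the support of the mollifier is small enough, $U(s,1)$ is an average of the $u_c$ over the maximizers at $(s,1)$, and likewise for $U(s,0)$. The integrand on the left is then at most $f(z(s))$. The reverse Fatou lemma proves (5).

**Step 3: localization.** Take any $\kappa,\kappa'>0$ with $\kappa\,\mathbb Ef<p_a$ and $\kappa'\,\mathbb Ef<p'_b$. Apply Lemma A.2 to the lower semicontinuous functions $(\mathbf 1_C-\kappa f)\phi_K$ and $(\mathbf 1_{C'}-\kappa'f)\phi_K$. We obtain a segment and a probability measure $\nu$ on it such that
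$$\nu(C)>\kappa\int f\,d\nu,\qquad\nu(C')>\kappa'\int f\,d\nu.$$

The segment meets both $C$ and $C'$, so it is not a point. Parametrize it by arclength $s$, with $C'$ first. The density of $\nu$ is $e^{-s^2/2}$ times a log-concave function. By Lemma A.3, its CDF $F$ satisfies $F'\ge I(F)=J(F,1-F)$.

Let $[s_0,s_1]$ now be the interval between $C'$ and $C$. Since $f$ vanishes on both sets, (5) holds for this interval too. Put $r(s)=\int_{s_0}^sf\,d\nu$ and $D=r(s_1)>0$. On $[s_0,s_1]$,
$$F\ge\kappa'D+r,\qquad1-F\ge\kappa D+D-r.$$
The two lower bounds add up to $D_0=(1+\kappa+\kappa')D$.

Set $y=(\kappa'D+r)/D_0$. Monotonicity of $J$ gives $F'\ge D_0I(y)$. Hence $y'=fF'/D_0\ge fI(y)$ almost everywhere, which says that $f\le(\Phi^{-1}(y))'$. Integrating and using (5),
$$\frac h\sigma\le-\Phi^{-1}\Big(\frac{\kappa}{1+\kappa+\kappa'}\Big)-\Phi^{-1}\Big(\frac{\kappa'}{1+\kappa+\kappa'}\Big).$$

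If $\mathbb Ef$ were zero, we could let $\kappa=\kappa'\to\infty$ and obtain $h\le0$. So $\tau>0$ by (4). Letting $\kappa\uparrow p_a/\tau$ and $\kappa'\uparrow p'_b/\tau$ proves (2). ∎

### A.2 Proofs of Corollary 4.3 and Lemma 4.1

By symmetry, assume $\Delta'>\Delta$. The bracket in (2) equals
$$\int_0^\tau\frac{dr}{J(p_a+r,\;p'_b+\tau-r)}\le\frac\tau{J(\gamma,\gamma)}=\sqrt{\frac\pi2}\,\frac\tau\gamma.$$
By (4), $\tau\le\mathrm{TV}(p,p')$. This proves the corollary.

The function (1) is invariant under adding constants and has gradient $P(m)-p$. It is bounded below by
$$\max_cm_c-\langle p,m\rangle\ge\big(\min_cp_c\big)\big(\max_cm_c-\min_cm_c\big),$$
so a minimizer exists. Uniqueness follows by applying the corollary to every pair of arms. ∎

### A.3 Proof of Theorem 4.4

Write $H=H(p,p')$, $\bar\mu=(\mu+\mu')/2$ and $\lambda=3/\sigma$. For $t\in[0,1]$, define the weight
$$W(\mu,z)=\exp\Big(-\lambda\big[\max_cZ_c-tZ_a-(1-t)Z_b\big]\Big)\in(0,1].$$
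It is log-concave in $(\mu,z)$, and log-affine on each set $\{(\mu,z):z\in C_c(\mu)\}$. Put
$$V_c=\mathbb E[W\mathbf 1_{C_c(\mu)}],\qquad V=\sum_cV_c,\qquad q_c=V_c/V,\qquad m=\mathbb E[Wz]/V.$$
Primes and bars denote the same quantities at $\mu'$ and $\bar\mu$. All of them depend on $t$.

**Step 1: reweighting does not increase the Prékopa–Leindler deficit.** Fix $c$. Let $\beta=\sqrt{V_cV'_c}/\rho_c\le1$ and $k=\beta p_c/V_c$. Then $kV_c=\beta p_c$ and $V'_c/k=\beta p'_c$.

If $z\in C_c(\mu)$ and $z'\in C_c(\mu')$, their midpoint lies in $C_c(\bar\mu)$, and $\bar W$ takes the value $\sqrt{W(z)W'(z')}$ there. Also, $\sqrt{(1-x)_+(1-y)_+}\le(1-\sqrt{xy})_+$ for $x,y\ge0$. So Lemma A.1 applies to
$$(1-kW)_+\mathbf 1_{C_c(\mu)}\phi_K,\qquad(1-W'/k)_+\mathbf 1_{C_c(\mu')}\phi_K,\qquad(1-\bar W)\mathbf 1_{C_c(\bar\mu)}\phi_K.$$
The first two integrals are at least $(1-\beta)p_c$ and $(1-\beta)p'_c$. Therefore
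$$P_c(\bar\mu)-\bar V_c\ge(1-\beta)\rho_c=\rho_c-\sqrt{V_cV'_c}.$$
Summing over $c$ and using $1-\sum_c\rho_c=H^2/2$,
$$\bar V-\sum_c\sqrt{V_cV'_c}\le H^2/2.\tag{6}$$

**Step 2: what the deficit controls.** For any vector $v$,
$$\phi_K\Big(\frac{z+z'}2\Big)=\sqrt{\phi_K(z)\phi_K(z')}\,e^{\|z-z'\|^2/8}\ge\sqrt{\phi_K(z)\phi_K(z')}\,e^{\langle v,z-z'\rangle/4-\|v\|^2/8}.$$
Take $v=m-m'$. Apply Lemma A.1 to $We^{\langle v,z\rangle/2}\phi_K$, $W'e^{-\langle v,z\rangle/2}\phi_K$ and $\bar We^{\|v\|^2/8}\phi_K$. Bounding the first two integrals below by Jensen's inequality gives
$$\bar V\ge\sqrt{VV'}\,e^{\|m-m'\|^2/8}.$$
We also have $\sum_c\sqrt{V_cV'_c}=\sqrt{VV'}\,\big(1-H(q,q')^2/2\big)$. Together with (6) and $e^x\ge1+x$, this yields
$$\frac14\|m-m'\|^2+H(q,q')^2\le\frac{H^2}{\sqrt{VV'}}.\tag{7}$$

**Step 3: the endpoints.** Let $R(t)=\log(V'/V)$ and $\kappa=1/\rho_a+1/\rho_b$. At $t=1$ the weight equals one on the cell of arm $a$. So $V=p_a/q_a$ and $V'=p'_a/q'_a$.

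The logarithmic mean dominates the geometric mean, so
$$|\log(x/y)|\le2|\sqrt x-\sqrt y|\,/\,(xy)^{1/4}.$$
Apply this to $(p_a,p'_a)$ and to $(q_a,q'_a)$, using (7) for the latter. We obtain
$$|R(1)|\le\frac{2\,|\sqrt{p_a}-\sqrt{p'_a}|+2H}{\sqrt{\rho_a}}.$$
The same bound holds for $R(0)$ with $b$ in place of $a$. By Cauchy–Schwarz,
$$|R(1)|+|R(0)|\le2(1+\sqrt2)\sqrt\kappa\,H.\tag{8}$$

**Step 4: interpolation.** We have $\partial_t\log V=\lambda(\Delta+\langle x_a-x_b,m\rangle)$. Integrating over $t$ and using (7),
$$|\Delta'-\Delta|\le\frac{|R(1)-R(0)|}\lambda+2\sigma H\int_0^1(VV')^{-1/4}\,dt.\tag{9}$$

It remains to bound $V$ from below. Since $\lambda\sigma=3$,
$$e^{\lambda t\langle x_a-x_b,z\rangle}\phi_K(z)=e^{9t^2/2}\,\phi_K\big(z-\lambda t(x_a-x_b)\big).$$
By Lemma A.1, the function $t\mapsto\log V-9t^2/2$ is therefore concave. Also $V\ge p_a$ at $t=1$ and $V\ge p_b$ at $t=0$. Hence
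$$V\ge p_a^tp_b^{1-t}e^{-9t(1-t)/2},$$
and similarly for $V'$. The weighted AM–GM inequality gives
$$(VV')^{-1/4}\le\big(t\rho_a^{-1/2}+(1-t)\rho_b^{-1/2}\big)\,e^{9t(1-t)/4}.$$

By convexity of the exponential, $\int_0^1e^{9t(1-t)/4}dt\le1+\frac23(e^{9/16}-1)<1.51$. By symmetry under $t\mapsto1-t$, the integral in (9) is thus at most $1.51\sqrt{\kappa/2}$. Combining this with (8),
$$|\Delta'-\Delta|\le\Big(\tfrac23(1+\sqrt2)+1.51\sqrt2\Big)\sigma\sqrt\kappa\,H\le4\sigma\sqrt\kappa\,H.\qquad∎$$

### A.4 Proof of Lemma 4.5

Let $L$ be the Jacobian of $P$ at $\mu$. Apply Corollary 4.3 and Theorem 4.4 to $\mu$ and $\mu+tu$, and let $t\to0$. For every $u\in\mathbb R^K$,
$$|u_a-u_b|\le\frac{\sqrt{\pi/2}\;\sigma}{\min\{p_a,p_b\}}\cdot\frac{\|Lu\|_1}2,\qquad(u_a-u_b)^2\le4\sigma^2\Big(\frac1{p_a}+\frac1{p_b}\Big)\sum_c\frac{(Lu)_c^2}{p_c}.\tag{10}$$

These inequalities hold for every pair of arms, so the kernel of $L$ consists of the constant vectors. The range of $L$ is then the whole space of vectors with zero sum. Consequently there is a unique $g$ with
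$$\langle g,p\rangle=0\qquad\text{and}\qquad\langle g,Lu\rangle=u_a-u_b\quad\text{for all }u.$$
Choosing $Lu=e_c-e_{c'}$ in the first inequality of (10) bounds $\max g-\min g$. Choosing $(Lu)_c=p_cg_c$ in the second bounds $\sum_cp_cg_c^2$.

To prove (3), let $H=H(p,p')$ and $A=\sqrt{\pi/2}\,\sigma/\gamma$. By Lemma 4.1, $p^\circ=(p+p')/2$ equals $P(\mu^\circ)$ for some $\mu^\circ$. Let $\Delta^\circ$ be its gap.

First we compare $\mu^\circ$ with $\bar\mu=(\mu+\mu')/2$. Log-concavity gives $P_c(\bar\mu)\ge\rho_c$, and clearly $p^\circ_c\ge\rho_c$. So $\mathrm{TV}(P(\bar\mu),p^\circ)\le1-\sum_c\rho_c=H^2/2$. Since $\rho_a,\rho_b\ge\gamma/2$, Corollary 4.3 gives
$$\Big|\frac{\Delta+\Delta'}2-\Delta^\circ\Big|\le AH^2.\tag{11}$$

Next we compare $\mu^\circ$ with $\mu$. Put $u=\mu^\circ-\mu$ and $y_c=p_c\log(p^\circ_c/p_c)$. Concavity of $\log P_c$ gives $y\le Lu$ coordinatewise, and $\log x\le x-1$ gives $y\le p^\circ-p$. The nonnegative vectors $Lu-y$ and $p^\circ-p-y$ have the same total mass, namely
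$$\mathrm{KL}(p\,\|\,p^\circ)\le\sum_c\frac{(p_c-p^\circ_c)^2}{p^\circ_c}=\sum_c\frac{(p_c-p'_c)^2}{2(p_c+p'_c)}\le H^2.$$
Their inner products with $g$ therefore differ by at most $AH^2$. That is,
$$\Big|\Delta^\circ-\Delta-\tfrac12\langle g,p'-p\rangle\Big|\le AH^2.\tag{12}$$
Adding (11) and (12) and doubling gives (3), because $4\sqrt{\pi/2}=\sqrt{8\pi}$. ∎

### A.5 Proofs of Theorem 4.6 and Corollary 4.7

**One batch.** We have $H(p,\hat p)^2\le\mathrm{KL}(\hat p\|p)$. By Lemma A.4 with $t=n/2$ and Markov's inequality, outside an event of probability $e^{-\ell}$,
$$H(p,\hat p)^2\le\frac{2(K+\ell)}n\le\frac\gamma4.\tag{13}$$
When (13) holds, every arm with $p_c\ge\gamma$ has $\hat p_c\ge\gamma/4$.

Inequality (3) then applies with $p'=\hat p$ and $\Delta'=\hat\Delta_{ab}$, even if $\hat p$ has zero entries. To see this, extend $\hat\mu$ by the value $-S$ on the unplayed arms. Its PoM tends to $\hat p$ as $S\to\infty$. Apply (3) with any threshold below $\gamma$ and pass to the limit.

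The term $\langle g,\hat p-p\rangle$ is an average of $n$ independent centered variables. Each has variance at most $8\sigma^2/\gamma$ and absolute value at most $\sqrt{\pi/2}\,\sigma/\gamma$. By Bernstein's inequality, outside an event of probability $2e^{-\ell}$,
$$|\langle g,\hat p-p\rangle|\le4\sigma\sqrt{\frac\ell{n\gamma}}+\frac{\sqrt{\pi/2}\;\sigma\ell}{3n\gamma}.\tag{14}$$
Since $2\sqrt{8\pi}+\frac13\sqrt{\pi/2}<11$, the theorem follows from (3), (13) and (14). ∎

**The trajectory.** Call an arm *active* in a batch if its probability there is at least $\gamma$. Condition on the history before each batch and take a union bound. With probability at least $1-BK^2e^{-\ell}=1-\delta$, (13) holds in every batch and (14) holds for every pair of active arms. On this event,
$$\mathcal E_T^\gamma\le\frac{\eta(\ell)}T\sum_{t\in M_T^\gamma}(\sigma_{a_t,t}+\sigma_{\hat a^*,t}),$$
and an active arm receives at least $n\gamma/4$ pulls in its batch. An arm with $N_c$ pulls before a batch has $\sigma_c\le\min\{1,\alpha/\sqrt{N_c}\}$ during that batch.

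For the reference arm, we sum over the batches in which it is active:
$$\sum_{t\in M_T^\gamma}\sigma_{\hat a^*,t}\le n+\sum_{j=1}^{B-1}\frac{2\alpha n}{\sqrt{jn\gamma}}\le n+4\alpha\sqrt{T/\gamma}.$$

For any other arm $c$, the first active batch contributes at most $n$. Suppose its $i$-th pull falls in a later active batch, which starts with $N_c\ge n\gamma/4$ pulls. Then $i\le N_c+n\le9N_c/(2\gamma)$, so $\sigma_c\le\alpha\sqrt{9/(2\gamma i)}$. Summing over $i$, and then over $c$ by Cauchy–Schwarz,
$$\sum_{t\in M_T^\gamma}\sigma_{a_t,t}\le(K-1)n+\alpha\sqrt{18(K-1)T/\gamma}.$$
Finally, $\sqrt{18(K-1)}+4\le\sqrt{34K}\le6\sqrt K$. ∎

### A.6 Proof of Theorem 4.8

Put $N=n\gamma$ and $k=K-3$. It suffices to prove a lower bound for each of the two terms separately.

**The family.** Label the arms $a,b,0,1,\dots,k$. Let $y,w,z_0,\dots,z_k$ be independent standard normal variables. For parameters $r\ge0$ and $S>1$, set
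$$Z_b=y,\qquad Z_a=y+w+\Delta,\qquad Z_0=y+S^{k+1}(z_0-t_0),$$
$$Z_j=y+S^{k+1-j}(z_j+rw-t_j)\quad(1\le j\le k).$$
The covariance is positive definite, has $\sigma_{ab}=1$, and does not depend on $(\Delta,t_0,\dots,t_k)$.

As $S\to\infty$, the action converges almost surely to the following rule. Play the first arm $j\in\{0,\dots,k\}$ whose bracket is positive. If there is none, play $a$ when $w+\Delta>0$, and $b$ otherwise.

We use finitely many mean vectors, and the required probability bounds will hold with room to spare. It therefore suffices to treat this limiting rule. Throughout, $t_0=\Phi^{-1}(4\gamma)$.

**The first term.** Let $t_1,\dots,t_k\to\infty$, and compare $\Delta=0$ with $\Delta=1/(8\sqrt N)$. In both cases $p_a,p_b>\gamma$.

An action depends on $w+\Delta$ only with probability $4\gamma$. So the relative entropy between the two sample laws is at most $4N\cdot\frac12\cdot\frac1{64N}=\frac1{32}$. By Pinsker's inequality, their total variation distance is at most $1/8$. Under one of the two laws, any estimator errs by at least $1/(16\sqrt N)$ with probability at least $7/16$.

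This proves the theorem when $K\le\sqrt N$. Since $K\le N$, it also does so when $N$ is bounded in terms of $\epsilon$. We now assume that $N$ is large and $k\ge K/2\ge\sqrt N/2$. Implicit constants depend only on $\epsilon$.

**Parameters for the second term.** Put
$$r=N^{-\epsilon/3},\qquad q=N^{-1-\epsilon/3},\qquad d=\lceil6/\epsilon\rceil,\qquad\Lambda=\log N.$$
Given $X\in\{1,\dots,d+1\}^k$, choose $t_1,\dots,t_k$ successively as follows. Conditionally on no earlier arm being played, arm $j$ should be played with probability $q_j=qX_j$. Then choose $\Delta=\Delta(X)$ so that $a$ and $b$ are equally likely. Since $\sum_jq_j=o(1)$,
$$p_a=p_b=2\gamma\prod_j(1-q_j)>\gamma.$$

**The gap is nearly additive.** We claim that, uniformly in $X$,
$$\Delta(X)=\big(1+O(r\Lambda^2)\big)\,r\sum_{j=1}^kI(q_j).\tag{15}$$

Given that no arm before $j$ is played, $w$ has density proportional to $\phi(w)\prod_{1\le i<j}\Phi(t_i-rw)$. The normalized density is at most $2\phi$, so $|w|>\Lambda$ has probability $O(e^{-\Lambda^2/2})$. This is smaller than every power of $1/N$.

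The number $q_j$ is the mean of $\Phi(rw-t_j)$ under this density. It follows that $|t_j+\Phi^{-1}(q_j)|\le2r\Lambda$. Since $|\Phi^{-1}(q_j)|=O(\sqrt\Lambda)$ and $q\le r$,
$$\frac{\phi(t_j-rw)}{\Phi(t_j-rw)}=\big(1+O(r\Lambda^2)\big)I(q_j)\qquad\text{for }|w|\le\Lambda.$$

On $[-\Lambda,\Lambda]$, the logarithmic derivative of $\prod_{j=1}^k\Phi(t_j-rw)$ therefore lies between $-\beta_+$ and $-\beta_-$, where
$$\beta_\pm=\big(1\pm O(r\Lambda^2)\big)\,r\sum_jI(q_j)=o(1).$$
Consider the law of $w$ given that $a$ or $b$ is played. It lies in likelihood-ratio order between $\mathcal N(-\beta_+,1)$ and $\mathcal N(-\beta_-,1)$, once all three laws are conditioned on $[-\Lambda,\Lambda]$. Its median is thus within $O(e^{-\Lambda^2/4})$ of $[-\beta_+,-\beta_-]$. That median is $-\Delta(X)$, which proves (15).

**Two priors.** Let $\nu_0$ and $\nu_1$ be the laws of $1+\mathrm{Bin}(d,1/2)$, conditioned on the binomial being even and odd respectively. Under hypothesis $i$, draw the $X_j$ independently from $\nu_i$. For smooth $G$, the finite-difference formula gives
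$$\int G\,d(\nu_0-\nu_1)=(-1)^d\,2^{1-d}\,\mathbb E\,G^{(d)}(1+U_1+\dots+U_d),\tag{16}$$
where the $U_i$ are independent and uniform on $[0,1]$.

**The gaps are separated.** Let $G_N(x)=\sqrt{2\log(1/q)}\;I(qx)/q$. Recall that $I''=-1/I$, and that $I(s)\sim s\sqrt{2\log(1/s)}$ as $s\to0$. Hence $G_N''(x)\to-1/x$ uniformly on $[1,d+1]$.

The functional (16) vanishes on affine functions. Its value at $G_N$ therefore tends to its value at $-x\log x$. This limit is nonzero, because the $d$-th derivative of $x\log x$ has constant sign. So the means of $r\sum_jI(q_j)$ under the two hypotheses differ by at least a constant times $rkq/\sqrt\Lambda$.

The standard deviation of this sum is $O(rq\sqrt{k\Lambda})$, and the error in (15) is $O(r^2kq\Lambda^{5/2})$. Both are of smaller order. Also $rkq=kN^{-1-2\epsilon/3}$. For large $N$, there are thus two intervals at distance at least $2KN^{-1-\epsilon}$ that contain $\Delta(X)$ with probability $1-o(1)$ under the respective hypotheses.

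**The samples are indistinguishable.** The action counts are sufficient statistics. Reveal them in the order $0,1,\dots,k,a$. The count of arm $0$ has the same law under both hypotheses. With probability $1-o(1)$, it leaves at most $8N$ actions.

Given the earlier counts, the count of arm $j$ is $\mathrm{Bin}(n_j,qX_j)$, where $n_j\le8N$ is the number of actions left. The variable $X_j$ is independent of the earlier counts.

The derivative of the $\mathrm{Bin}(m,s)$ mass function in $s$ is $m$ times a difference of two shifted $\mathrm{Bin}(m-1,s)$ mass functions. Its $d$-th derivative therefore has $\ell_1$ norm at most $(2m)^d$. By (16), the two conditional laws of the count of arm $j$ are at total variation distance at most
$$(n_jq)^d\le8^dN^{-2}.$$

The final split between $a$ and $b$ is fair under both hypotheses. Coupling the counts one at a time, and using $k\le N$, shows that the two sample laws are at total variation distance $o(1)$.

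Under one of the two hypotheses, any estimator therefore errs by at least $KN^{-1-\epsilon}$ with probability at least $1/2-o(1)$. The same holds for some fixed $X$. ∎

### A.7 Technical Lemmas

**Lemma A.1 (Prékopa–Leindler; Prékopa, 1973).** *Let $f_0,f_1,\bar f\ge0$ be integrable on $\mathbb R^K$, with $\bar f(\frac{z+z'}2)\ge\sqrt{f_0(z)f_1(z')}$ for all $z,z'$. Then $\int\bar f\ge\sqrt{\int f_0\int f_1}$. In particular, marginals of log-concave functions are log-concave.*

**Lemma A.2 (Localization; Lovász and Simonovits, 1993; Kannan et al., 1995).** *Let $f_0,f_1$ be lower semicontinuous integrable functions on $\mathbb R^K$ with positive integrals. There are points $z_0,z_1$ and an affine function $l:[0,1]\to[0,\infty)$ such that*
$$\int_0^1l(s)^{K-1}f_i\big((1-s)z_0+sz_1\big)\,ds>0\qquad\text{for }i=0,1.$$

**Lemma A.3 (One-dimensional case of Bakry and Ledoux, 1996).** *Suppose a probability density on an interval equals $e^{-s^2/2}$ times a log-concave function. Then its CDF satisfies $F'\ge I(F)$ in the interior of its support.*

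**Lemma A.4 (Agrawal, 2020).** *Let $\hat p$ be the empirical distribution of $n$ independent draws from a law $p$ on $K$ points. For $0\le t<n$,*
$$\mathbb E\,e^{t\,\mathrm{KL}(\hat p\|p)}\le(1-t/n)^{-(K-1)}.$$
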